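\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\step}[2]{\medskip\noindent\textbf{(#1)} \emph{#2.}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Rate of Proximal Subgradient Norm Minimization\\ of FISTA in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Shi and Yuan proved that the smallest squared proximal subgradient norm of FISTA, with momentum $(k-1)/(k+r)$, is $o(k^{-3})$. The known matching example changes with the number of iterations, and its dimension grows with that number. It therefore does not tell how FISTA behaves on a given problem in $\mr^d$. In this paper, we determine all possible rates when $r>2$ and $d\ge4$: a nonincreasing sequence $a_k$ bounds the proximal subgradient norms from below, at every iteration of some convex problem, if and only if $\sum_k\sqrt{k}\,a_k<\infty$. The main step realizes every such sequence by one smooth convex function of four variables, for every $r\ge2$. Hence the inverse cubic rate is the exact worst case in $\mr^4$, and the little-$o$ admits no universal improvement. The line behaves differently. There we show that the worst case after $N$ iterations has exact order $N^{-4+6/(r+4)}$, which is inverse cubic only for the classical choice $r=2$.
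\end{abstract}

\section{Introduction}
\label{sec: intro}

A first-order method is usually stopped when its gradient is small, because the gradient can be observed and the optimality gap cannot. The decay of the gradient thus decides how long the method runs. We study this decay for the composite problem
\[
\min_{x\in\mr^d}\Phi(x):=f(x)+g(x),
\]
where $f$ is convex with an $L$-Lipschitz gradient, $g$ is continuous and convex, and a minimizer $x^\star$ exists. For a step size $s>0$, the proximal step and the proximal subgradient are
\[
P_s(y)=\mathop{\arg\min}_{x}\Big\{\frac1{2s}\norm{x-y+s\nabla f(y)}^2+g(x)\Big\},\qquad G_s(y)=\frac{y-P_s(y)}{s}.
\]
Starting from $x_0=y_0$, with a parameter $r\ge2$, FISTA~\cite{beck,su} computes
\[
\left\{\begin{aligned}
&x_k=y_{k-1}-sG_s(y_{k-1}),\\
&y_k=x_k+\frac{k-1}{k+r}(x_k-x_{k-1}).
\end{aligned}\right.
\]
For $g=0$ this is Nesterov's accelerated gradient method (\texttt{NAG})~\cite{nesterov}. For $0<s<1/L$, Li, Shi and Yuan~\cite[Theorem 5.1 and its proof]{lsy} showed that
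\begin{equation}
\label{eqn: lsy}
\sum_{k\ge0}(k+r)^2\norm{G_s(y_k)}^2\le\frac{r^2\norm{x_0-x^\star}^2}{s^2(1-sL)},
\qquad\text{and so}\qquad
\min_{0\le i\le k}\norm{G_s(y_i)}^2=o\Big(\frac1{k^3}\Big).
\end{equation}

\paragraph{The rate on a given problem} Methods designed for small gradients reach the order $k^{-4}$~\cite{ogmg,lee}, so~\eqref{eqn: lsy} leaves a full power of $k$ in question. Du~\cite{du} recently attained the inverse cubic bound for $N$ steps of Nesterov's original method, using a function of $N-4$ variables. The limit in~\eqref{eqn: lsy}, however, concerns one function in a fixed dimension, as $k\to\infty$. In that regime the iterates run out of new directions, and one may hope that FISTA becomes as fast as the specialized methods. We show that it does not, and we identify exactly what finite dimension does gain.

\subsection{Key observation}

We first describe the mechanism informally, with $s=1$. Suppose that around time $k$ the iterates travel a distance $R$ in about $k$ steps. Their kinetic energy is then about $R^2/k^2$.
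\begin{itemize}
\item[(i)] Each step dissipates energy of order $\norm{G_s(y_k)}^2$. Keeping the gradient above $a_k$ for $k$ steps therefore requires $R\gtrsim k^{3/2}a_k$. In a Hilbert space, the distances spent on different time scales can be orthogonal, and only their squares must be summable. In $\mr^d$ with $r>2$, the distances themselves must be summable. This gives the condition $\sum\sqrt k\,a_k<\infty$.
\item[(ii)] A slow motion of length $R$ needs a gradient of only $R/k^2$. With the same speed, a rotation of radius $R/\sqrt k$ needs the gradient $R/k^{3/2}$ at every step. Friction drains such a rotation, so it must be refilled from the slow motion. We do this by letting the slow motion bounce, once on each time scale, off a slightly tilted face of a convex set. Two coordinates carry the slow motion and two carry the rotation.
\end{itemize}

\subsection{Overview of contributions}

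Fix $r$, $L$ and $0<s<1/L$. Denote the worst case in dimension $d$ by
\[
W_d(N)=\sup\ \frac{s^2\min_{0\le k\le N}\norm{G_s(y_k)}^2}{\norm{x_0-x^\star}^2},
\]
where the supremum is over all composite problems on $\mr^d$ and all $x_0\ne x^\star$.

\paragraph{All possible rates in $\mr^d$} Let $r>2$ and $d\ge4$, and let $a_k\ge0$ be nonincreasing. We prove that
\[
\min_{0\le i\le k}\norm{G_s(y_i)}\ge a_k\ \text{ for all $k$, on some problem in $\mr^d$}
\quad\Longleftrightarrow\quad
\sum_k\sqrt k\,a_k<\infty .
\]
For example, the squared norm can stay above $k^{-3}(\log k)^{-p}$ for all large $k$ exactly when $p>2$. In a Hilbert space the threshold is $p>1$.

\paragraph{The inverse cubic rate in four variables} The implication from right to left holds for all $r\ge2$ and $0<s\le1/L$, with $g=0$ and $d=4$. It gives $W_d(N)\asymp N^{-3}$ for every $d\ge4$. It also shows that the little-$o$ in~\eqref{eqn: lsy} can be arbitrarily slow on a single smooth function.

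\paragraph{A different exponent on the line} For every $r\ge2$ we prove
\[
W_1(N)\asymp N^{-4+\frac6{r+4}}.
\]
For $r=2$, the order of the worst case is thus the same in all dimensions. A larger $r$ improves the exponent on the line, but not in $\mr^4$.

\subsection{Notations and Organization}

The class $\mathcal F^1_L(\mr^d)$ consists of the convex functions with an $L$-Lipschitz gradient. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $r$ and $sL$, while $c_d,C_d$ may also depend on $d$. We write $A\asymp B$ for $cB\le A\le CB$, and $t_+=\max\{t,0\}$. For $w,w'\in\mr^2$, their determinant is $w\wedge w'$.

Section~\ref{sec: related} reviews earlier work, and Section~\ref{sec: pivotal} collects the basic inequalities. The upper bound in $\mr^d$ is proved in Section~\ref{sec: upper}, and the matching construction in Section~\ref{sec: lower}. Section~\ref{sec: line} treats the line. Section~\ref{sec: discussion} lists the cases that remain open.

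\section{Related works}
\label{sec: related}

Inverse cubic upper bounds for the smallest squared gradient of \texttt{NAG} were obtained by Kim and Fessler~\cite{gogm} and by Shi, Du, Jordan and Su~\cite{shi}. Chen, Shi and Yuan~\cite{chen} proved the little-$o$ form, and~\cite{lsy} extended it to FISTA. Worst cases for small horizons, with unrestricted dimension, were computed numerically in~\cite{taylor,another}. The closest lower bound is that of Du~\cite{du}. It gives the exact constant for Nesterov's original momentum and $s=1/L$, in dimension $N-4$. We do not obtain exact constants. In exchange, our dimension is fixed, and one function serves all horizons.

For objective values, Yang et al.~\cite{yang} show on a fixed scalar function that the $o(k^{-2})$ rate of~\cite{attouch} has no universal remainder. Ryu~\cite{ryu} constructs a convex potential on which the continuous Nesterov flow, with critical damping, has infinite length. Siegel and Wojtowytsch~\cite{siegel} characterize objective decay along gradient flows by integrability conditions, and find a difference between finite and infinite dimension. Our characterization is in the same spirit. The additional difficulty is that the gradient must be large at \emph{every} iterate, which a slowly decreasing objective does not ensure.

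Two of our tools are adapted from earlier work. Lemma~\ref{lem: width} is a perturbed form of the mean-width argument for self-contracted curves~\cite{manselli,daniilidis}. Lemma~\ref{lem: decay} is a finite-time form of the decay $k^{-2(r+1)/3}$, known under growth conditions~\cite{cabot,aujol}. The Lyapunov functions are variants of those in~\cite{su,attouch}.

\section{Pivotal inequalities in phase space}
\label{sec: pivotal}

Replacing $(\Phi,s)$ by $(s\Phi,1)$ keeps the iterates and multiplies $L$ and $G_s$ by $s$. \emph{In all lemmas and proofs we therefore take $s=1$ and $L\le1$.} Put $\alpha=r+1$, $G_k=G_1(y_k)$, $v_k=x_k-x_{k-1}$ and $\beta_k=(k-1)/(k+r)$, with $v_0=0$ and $\beta_0=0$. Then FISTA reads
\begin{equation}
\label{eqn: phase}
y_k=x_k+\beta_kv_k,\qquad v_{k+1}=\beta_kv_k-G_k,\qquad x_{k+1}=y_k-G_k .
\end{equation}
Since $\beta_1=0$, we have for $k\ge2$
\begin{equation}
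\label{eqn: product}
v_k=-\sum_{i=2}^{k}\pi(i,k)G_{i-1},\qquad \pi(i,k):=\prod_{l=i}^{k-1}\beta_l\asymp\Big(\frac ik\Big)^{\alpha}\quad(2\le i\le k).
\end{equation}
If $G_k\equiv G$, then $v_k=-\omega_kG$, where $\omega_1=1$ and $\omega_k=(k+r)/(r+2)$ for $k\ge2$. We use the energies
\[
\Delta_k=\Phi(x_k)-\Phi(x^\star),\qquad T_k=\tfrac12\norm{v_k}^2,\qquad E_k=\Delta_k+T_k .
\]
The pivotal inequality of~\cite[Lemma 3.1]{lsy} states that, for every $u$,
\begin{align}
\Phi(x_{k+1})-\Phi(u)&\le\inner{G_k,y_k-u}-\big(1-\tfrac L2\big)\norm{G_k}^2\nonumber\\
&=\tfrac12\norm{y_k-u}^2-\tfrac12\norm{x_{k+1}-u}^2-\tfrac{1-L}2\norm{G_k}^2.\label{eqn: pivotal}
\end{align}
The choice $u=x_k$ gives
\begin{equation}
\label{eqn: energy}
E_{k+1}\le E_k-(1-\beta_k^2)T_k-\tfrac{1-L}2\norm{G_k}^2 .
\end{equation}
In particular, $\norm{G_k}\le\norm{v_k}+\norm{v_{k+1}}\le\sqrt{8E_k}$. The next lemma is standard.

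\begin{lemma}
\label{lem: basic}
Let $\tau_k=(k+r-1)/r$ and $z_k=x_k+(\tau_k-1)v_k$. Along~\eqref{eqn: phase}, started from any state at a time $k\ge1$, the quantity $\tau_k^2\Delta_k+\frac12\norm{z_k-x^\star}^2$ is nonincreasing. Moreover, $y_k\in[x_k,z_k]$ and $x_{k+1}\in[x_k,z_{k+1}]$. If FISTA starts with $\norm{x_0-x^\star}\le R$, then
\begin{equation}
\label{eqn: basic}
\norm{x_k-x^\star}\le R,\qquad E_k\le CR^2/k^2\quad(k\ge1),\qquad \norm{G_0}\le2R .
\end{equation}
\end{lemma}

\begin{proof}
The inclusions follow from $z_k-x_k=\tau_{k+1}(y_k-x_k)$ and $z_{k+1}-x_k=\tau_{k+1}v_{k+1}$. Taking $u=x_k+(x^\star-x_k)/\tau_{k+1}$ in~\eqref{eqn: pivotal} and using convexity, we get
\[
\tau_{k+1}^2\Delta_{k+1}+\tfrac12\norm{z_{k+1}-x^\star}^2\le\tau_{k+1}(\tau_{k+1}-1)\Delta_k+\tfrac12\norm{z_k-x^\star}^2 .
\]
The coefficient of $\Delta_k$ is at most $\tau_k^2$, and it vanishes for $k=0$. Hence $\Delta_k\le R^2/(2\tau_k^2)$, all $z_k$ and $x_k$ lie within $R$ of $x^\star$, and $\norm{v_k}\le2R/\tau_k$.
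\end{proof}

\section{Proximal subgradient norm minimization in $\mr^d$}
\label{sec: upper}

In this section, we prove a summability property that depends on finite dimension.

\begin{theorem}
\label{thm: upper}
Let $r>2$ and $0<s<1/L$. On every composite problem in $\mr^d$, FISTA satisfies
\[
\sum_{k\ge0}\sqrt{k+1}\,\norm{G_s(y_k)}\le\frac{C_d\norm{x_0-x^\star}}{s}.
\]
\end{theorem}

The proof rests on two lemmas. The first says that the iterates approach each later iterate monotonically, up to the error $h_i:=i\sqrt{E_i}$.

\begin{lemma}
\label{lem: anchor}
Let $r>2$. There is $k_1=k_1(r)$ such that, for $k_1\le i\le k\le n$,
\begin{equation}
\label{eqn: anchor}
\norm{x_k-x_n}\le\norm{x_i-x_n}+h_i,\qquad
\sum_{l=i+1}^{n}l\,(E_l-\Delta_n)\le C\big(\norm{x_i-x_n}+h_i\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\mu$ with $3/(2\alpha)<\mu<1/2$. Since $k(1-\beta_k^2)\to2\alpha$, there is $k_1\ge1$ with
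\begin{equation}
\label{eqn: k1}
\mu k^2(1-\beta_k^2)\ge3(k+r)\qquad(k\ge k_1).
\end{equation}
Let $\phi_k=\frac12\norm{x_k-x_n}^2$ and $\hat E_k=E_k-\Delta_n$, so that $\hat E_k\ge0$ for $k\le n$. Define
\[
J_k=(k-1)(\phi_k-\phi_{k-1})+r\phi_k,\qquad \E(k)=\mu k^2\hat E_k+J_k-(k+r-1)T_k .
\]
We have $\frac12\norm{y_k-x_n}^2=\phi_k+\beta_k(\phi_k-\phi_{k-1})+(\beta_k+\beta_k^2)T_k$. Thus~\eqref{eqn: pivotal} with $u=x_n$ gives
\[
J_{k+1}-J_k=(k+r)\big[\phi_{k+1}-\phi_k-\beta_k(\phi_k-\phi_{k-1})\big]\le(k+r)\big(2T_k+T_{k+1}-\hat E_{k+1}\big).
\]
Together with~\eqref{eqn: energy} and~\eqref{eqn: k1}, this yields
\begin{equation}
\label{eqn: anchor-diff}
\E(k+1)-\E(k)\le-(1-2\mu)(k+1)\hat E_{k+1}\qquad(k_1\le k<n).
\end{equation}
Put $D=\norm{x_i-x_n}+h_i$. As $\phi_i-\phi_{i-1}\le\inner{x_i-x_n,v_i}$, we have
\[
\E(i)\le\mu h_i^2+\sqrt2\,h_i\norm{x_i-x_n}+r\phi_i\le rD^2/2 .
\]
At the other end, $\E(n)=(\mu n^2-2n-r+2)T_n\ge0$. Summing~\eqref{eqn: anchor-diff} proves the second estimate.

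For $i<k<n$, we have $\hat E_k\ge E_k-E_{k+1}\ge(1-\beta_k^2)T_k$. By~\eqref{eqn: k1}, it follows that $J_k\le\E(k)\le rD^2/2$, that is,
\[
(k-1+r)\phi_k\le(k-1)\phi_{k-1}+rD^2/2 .
\]
Induction from $\phi_i\le D^2/2$ gives $\phi_k\le D^2/2$, which is the first estimate.
\end{proof}

\begin{lemma}
\label{lem: width}
Let $p_0,\dots,p_n\in\mr^d$ lie in a ball of radius $R$. Suppose that $\norm{p_k-p_l}\le\norm{p_i-p_l}+\delta_i$ for $i\le k\le l$, where $\delta_i\ge0$. Then
\[
\sum_{i<n}\norm{p_{i+1}-p_i}\le C_d\Big(R+\sum_{i<n}\delta_i\Big).
\]
\end{lemma}

\begin{proof}
Center the ball at $0$. Let $\Psi_i$ be the mean of $\min_{l\ge i}\inner{\theta,p_l}$ over unit vectors $\theta$. This sequence is nondecreasing and lies in $[-R,R]$. It suffices to show that $\Psi_{i+1}-\Psi_i\ge c_d\ell$ whenever $\ell:=\norm{p_{i+1}-p_i}>6(d+1)\delta_i$.

Put $q_l=p_l-p_i$ for $l>i$. From $\ell\le\norm{q_l}+\norm{q_l-q_{i+1}}\le2\norm{q_l}+\delta_i$ we get $\norm{q_l}\ge\ell/3$. Squaring $\norm{q_k-q_l}\le\norm{q_l}+\delta_i$ now gives, for $i<k\le l$,
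\[
\inner{q_k,q_l}\ge-\delta_i\norm{q_l}\ge-\chi^2\norm{q_k}\norm{q_l},\qquad \chi:=(2d+2)^{-1/2}.
\]
A convex combination of at most $d+1$ of the vectors $q_l/\norm{q_l}$ therefore has squared norm at least $1/(d+1)-\chi^2=\chi^2$. By Carath\'eodory's theorem and separation, some unit vector $\theta_0$ satisfies $\inner{\theta_0,q_l}\ge\chi\norm{q_l}$ for all $l>i$. On the cap $\norm{\theta-\theta_0}\le\chi/2$ we then have $\min_{l>i}\inner{\theta,q_l}\ge\chi\ell/6$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: upper}]
Let $R=\norm{x_0-x^\star}$ and
\[
p_j=x_{2^j},\qquad H_j=h_{2^j},\qquad D_j=2^j\sqrt{E_{2^j}-E_{2^{j+1}}}.
\]
Then $D_j\le H_j\le CR$ and $H_j\le D_j+H_{j+1}/2$. By~\eqref{eqn: energy} and the Cauchy--Schwarz inequality,
\[
\sum_{2^j\le k<2^{j+1}}\sqrt{k+1}\,\norm{G_k}\le CD_j .
\]
Fix $j_1=j_1(r)$ with $2^{j_1}\ge k_1$. It remains to bound $S=\sum_{j=j_1}^JD_j$ by $C_dR$, uniformly in $J$. Note that $\sum_{j=j_1}^JH_j\le2S+CR$.

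Let $m\ge1$, and apply the second estimate in~\eqref{eqn: anchor} with $i=2^j$ and $n=2^{j+m}$. For $j<l<j+m$, the indices in $(2^{l-1},2^l]$ contribute at least $D_l^2/4$ to its left side. Using also $D_j\le H_j$, we obtain
\[
\sum_{l=j}^{j+m-1}D_l\le C\sqrt m\,\big(\norm{p_{j+m}-p_j}+H_j\big).
\]
Sum this over $j_1\le j\le J$. By the first estimate in~\eqref{eqn: anchor}, Lemma~\ref{lem: width} applies to each residue class of $j$ modulo $m$. Hence
\[
m(S-CmR)\le C_d\sqrt m\,(mR+S).
\]
Choosing $m$ with $\sqrt m\ge2C_d$ absorbs the last term and completes the proof.
\end{proof}

\section{Proximal subgradient norm lower bounds in $\mr^4$}
\label{sec: lower}

We now prove the converse of Theorem~\ref{thm: upper}, which is our main result.

\begin{theorem}
\label{thm: lower}
Let $r\ge2$ and $0<s\le1/L$. Let $a_k\ge0$ be nonincreasing, with $0<S:=\sum_{k\ge0}\sqrt{k+1}\,a_k<\infty$. There are $f\in\mathcal F_L^1(\mr^4)$, with a unique minimizer $x^\star$, and a point $x_0$ such that FISTA with $g=0$ satisfies
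\[
\norm{x_0-x^\star}\le CsS\qquad\text{and}\qquad\norm{\nabla f(y_k)}\ge a_k\quad\text{for all }k\ge0 .
\]
\end{theorem}

Replacing $f$ by $t^2f(\cdot/t)$ and $x_0$ by $tx_0$ multiplies all iterates and gradients by $t$. So we may assume $S=1$, and it suffices to obtain $\norm{x_0-x^\star}\le C$ and $\norm{G_k}\ge ca_k$.

Write $p=(p^\xi,p^\zeta,p^w)\in\mr\times\mr\times\mr^2$. The function will be
\begin{equation}
\label{eqn: f}
f(p)=U_+(p^\xi+p^\zeta)+U_-(p^\xi-p^\zeta)+V(p^w)+\frac\sigma2\operatorname{dist}(p,\mathcal C)^2,
\end{equation}
where $U_\pm$ and $V$ are convex, and $\mathcal C$ is an intersection of half-spaces. We first fix $V$, then prescribe a solution of~\eqref{eqn: phase}, and finally fit $U_\pm$ and $\mathcal C$ to it.

Three large parameters $M$, $M'$ and $K\in\mathbb N$ are chosen in this order, depending only on $r$ and $L$. During the construction, $c$, $C$ and $O(\cdot)$ do not depend on them. The symbol $o(\cdot)$ refers to $K\to\infty$ with $M,M'$ fixed. All estimates are uniform in the indices and in the sequence $(a_k)$.

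\subsection{The rotating coordinates}

Put $K_j=4^jK$ and $A_j=K_j^{3/2}a_{K_j}$ for $j\ge0$. Comparing $A_j$ with the terms of $S$ in $(K_j/2,K_j]$ gives $\sum_jA_j\le3$. The numbers $R_j=2^{-j/2}+\sum_{i\ge0}2^{-|i-j|/2}A_i$ satisfy
\[
R_j\ge\max\{A_j,2^{-j/2}\},\qquad 2^{-1/2}\le R_{j+1}/R_j\le2^{1/2},\qquad\sum_jR_j\le21 .
\]
The radius, speed and gradient on the time scale $K_j$ will be of the sizes
\[
\rho_j=R_jK_j^{-1/2},\qquad u_j=R_jK_j^{-1},\qquad\varepsilon_j=R_jK_j^{-3/2}\ge a_{K_j}.
\]
Thus $\rho_j\varepsilon_j=u_j^2$, $u_j=o(\rho_j)$ and $\varepsilon_j=o(u_j)$.

Define a continuous function $\lambda$ by $\lambda(0)=0$ and $\lambda(\rho_j)=1/K_j$, taking a multiple of a power of $\rho$ on each $[\rho_{j+1},\rho_j]$. The exponents lie in $[1,4]$. For $\rho\ge\rho_0$, set $\lambda(\rho)=\min\{\rho/(K\rho_0),L/10\}$. Let
\[
V(w)=\int_0^{\norm w}\rho\lambda(\rho)\,d\rho,\qquad\text{so that}\qquad\nabla V(w)=\lambda(\norm w)\,w .
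\]
Almost everywhere, the Hessian has the eigenvalues $\lambda$ and $\lambda+\rho\lambda'\in[\lambda,5\lambda]$. Hence $V\in\mathcal F^1_{L/2}(\mr^2)$, and $\nabla V$ is $5\lambda(\rho)$-Lipschitz on the ball of radius $\rho$. Moreover, for all $w$ and $0<t\le LK/10$,
\begin{equation}
\label{eqn: V}
\tfrac16\lambda(\norm w)\norm w^2\le V(w)\le\lambda(\norm w)\norm w^2,\qquad
\min\{t,t^4\}\le K_j\lambda(t\rho_j)\le\max\{t,t^4\}.
\end{equation}

\begin{lemma}
\label{lem: rotor}
Let $B=640^2$. There is $b\in(0,1/2]$, depending only on $r$, such that the following holds for large $K$. Run~\eqref{eqn: phase} in $\mr^2$ with $G_k=\nabla V(y_k)$, from a state at a time $k_0\in[K_j,3K_j]$ with
\[
\norm{\nabla V(x_{k_0})}\le2B\varepsilon_j,\qquad u_j/2\le\norm{v_{k_0}}\le2u_j .
\]
\begin{itemize}
\item[(a)] For $k_0\le k\le8K_j$, we have $\norm{x_k},\norm{y_k}\le C\rho_j$, $\norm{v_k}\le Cu_j$ and $\norm{G_k}\le C\varepsilon_j$.
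\item[(b)] Some $n\in[K_{j+1},2K_{j+1}]$ has $\norm{x_n}\ge b\rho_{j+1}$ and $\norm{\nabla V(x_n)}\le B\varepsilon_{j+1}$.
\item[(c)] If $|x_{k_0}\wedge v_{k_0}|\ge b\rho_ju_j/4$, then $\norm{y_k}\ge c\rho_j$ for $k_0\le k\le8K_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By~\eqref{eqn: V}, $\norm{x_{k_0}}\le\sqrt{2B}\rho_j$, and so $E_{k_0}\le5B^{3/2}u_j^2$. The energy is nonincreasing, and~\eqref{eqn: V} gives the bounds. In particular, $\lambda_k:=\lambda(\norm{y_k})\le C/K_j$, and the iterates stay in a ball on which $\nabla V$ has a Lipschitz constant $\ell\le C/K_j$.

(b) We first bound the energy from below. Convexity and smoothness give
\[
V(x_{k+1})\ge V(y_k)-\norm{G_k}^2,\qquad V(y_k)\ge V(x_k)+\beta_k\inner{G_k,v_k}-\ell\beta_k^2T_k .
\]
Therefore $E_{k+1}\ge(1-\ell)\beta_k^2E_k-\frac12\norm{G_k}^2$. Also, $\norm{G_k}^2\le6\lambda_kV(y_k)\le6\lambda_k(E_{k+1}+\norm{G_k}^2)$. It follows that $E_{k+1}\ge(1-C/K_j)E_k$, and hence $E_k\ge cu_j^2$ up to time $8K_j$.

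Write $i=K_{j+1}$. Call $n\in[i,2i]$ \emph{inner} if $\norm{x_n}<b\rho_{j+1}$, and \emph{outer} if $\norm{\nabla V(x_n)}>B\varepsilon_{j+1}$. An outer index has $\norm{x_n}>\rho_{j+1}$. The steps are $o(\rho_{j+1})$, so an inner and an outer index are never adjacent. If (b) fails, all indices are thus of one kind.

They cannot all be outer. Indeed,~\eqref{eqn: energy} gives $\sum_k\norm{G_k}^2\le4E_{k_0}$, and $u_j^2\le32u_{j+1}^2$. So some $k\in[i,2i)$ satisfies
\[
\norm{G_k}^2\le640B^{3/2}\varepsilon_{j+1}^2=B^2\varepsilon_{j+1}^2 .
\]
Since $x_{k+1}=(1-\lambda_k)y_k$, the index $k+1$ is not outer.

Suppose they are all inner. Then $\norm{y_k}\le2b\rho_{j+1}$ and $\norm{G_k}\le4b^2\varepsilon_{j+1}$ for $k\in[i,2i)$. Sum the velocities over the $h=\lceil\sqrt i\,\rceil$ steps after time $i$, during which $\pi(i,k)\ge1/2$. This gives
\[
\tfrac h2\norm{v_i}\le2b\rho_{j+1}+4h^2b^2\varepsilon_{j+1}.
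\]
Thus $E_i\le Cb^2u_j^2$, which contradicts $E_i\ge cu_j^2$ if $b$ is small.

(c) From~\eqref{eqn: phase} we have the identity $x_{k+1}\wedge v_{k+1}=(1-\lambda_k)\beta_k\,x_k\wedge v_k$. Hence $|y_k\wedge v_k|=|x_k\wedge v_k|\ge c\rho_ju_j$ up to time $8K_j$. Dividing by $\norm{v_k}\le Cu_j$ proves the claim.
\end{proof}

\subsection{The trajectory}

Let $\kappa=K^{-1/4}$, and let $Z(p)=p^\zeta-\frac\kappa2(p^\xi)^2$ be the height of $p$ above a flat parabola. We construct times $n_j\in[K_j,2K_j]$ and points $q_j=y_{n_j-1}$. The $j$th half-space will have $q_j$ on its boundary, and its outer normal will be
\[
N_j=(\kappa q_j^\xi,\,-1,\,\eta_j),\qquad\nu_j=N_j/\norm{N_j},
\]
with a small tilt $\eta_j\in\mr^2$. For every $p$,
\begin{equation}
\label{eqn: face}
\inner{N_j,p-q_j}=Z(q_j)-Z(p)-\tfrac\kappa2(p^\xi-q_j^\xi)^2+\inner{\eta_j,p^w-q_j^w}.
\end{equation}
Fix an integer $m\ge3$ with $\sigma:=\sin^2(\pi/m)\le L/4$, and put $e=\cos^m(\pi/m)>0$. \emph{Stage $j$} consists of the \emph{impact} $n_j\le k<n_j+m$ and the \emph{flight} $n_j+m\le k<n_{j+1}$. We run~\eqref{eqn: phase} with
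\begin{equation}
\label{eqn: G}
G_k=\big(-P_k,\,-F_k,\,\nabla V(y_k^w)\big)+
\begin{cases}\sigma\inner{\nu_j,y_k-q_j}_+\,\nu_j&\text{during impact }j,\\0&\text{otherwise.}\end{cases}
\end{equation}
We call the second summand the wall term. During impact $j$, the scalars $P_k$ and $F_k$ keep their values from time $n_j-1$. At all other times,
\[
P_k=\frac{4M'u_0}{K}\quad(k<n_0),\qquad P_k=\Big(2-\frac k{8K_j}\Big)\frac{M'u_j}{K_j}\quad\text{during flight }j .
\]

The values $F_k$, $n_j$ and $\eta_j$ are chosen by induction, so that at $n=n_j$
\begin{equation}
\label{eqn: ind}
Z(x_n)=0,\qquad v_n^\zeta=-(M+o(1))u_j,\qquad\norm{v_n^w}\le Cu_j,\qquad\norm{\nabla V(x_n^w)}\le B\varepsilon_j ,
\end{equation}
and also $q_j=x_n+o(u_j)$ and, for $j\ge1$, $\norm{x_n^w}\ge b\rho_j$. The constant in~\eqref{eqn: ind} comes from Lemma~\ref{lem: rotor}(a), so it does not grow with $j$.

The induction also shows that the wall terms of impact $l$ have $\xi$-components that are nonnegative and $o(u_l)$. For as long as this is known, we have
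\begin{equation}
\label{eqn: clock}
v_k^\xi\asymp M'u_j\quad(K_j\le k\le9K_j),\qquad0\le x_k^\xi\le CM' .
\end{equation}
To see this, use~\eqref{eqn: product}, the relation $P_i\asymp M'u_l/K_l$ for $K_l/4\le i\le9K_l$, and the bound $\sum_{l\le j+1}(K_l/K_j)^\alpha u_l\le Cu_j$. The forces $P_i$ contribute an amount $\asymp M'u_j$ to $v_k^\xi$, and the wall terms subtract $o(u_j)$. The bound on $x_k^\xi$ follows from $\sum_jK_ju_j\le21$.

\step{1}{The start}
Take $n_0=K$, $x_0^\xi=0$, $x_0^w=0$, and $F_k=-Mu_0/\omega_K$ for $k<K$. Then $G_k$ is constant for $k<K$, the $w$-coordinates stay at $0$, and $v_K^\zeta=-Mu_0$. Choose $x_0^\zeta$ so that $Z(x_K)=0$. This gives~\eqref{eqn: ind} for $j=0$.

\step{2}{The impact}
Let $n=n_j$. Choose a unit vector $d_j\in\mr^2$ orthogonal to $x_n^w$, and set
\[
\eta_j=\frac{v_n^w-u_jd_j}{(1+e)Mu_j}=O(1/M).
\]
By~\eqref{eqn: ind} and~\eqref{eqn: clock}, $\norm{N_j}=1+O(M^{-2})$ and $\theta:=\inner{\nu_j,v_n}=Mu_j(1+O(M^{-2}))$.

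The impact lasts a fixed number of steps. During it, $y_k^w$ moves by $o(\rho_j)$, so the first summand of~\eqref{eqn: G} is $o(u_j)$. The friction $(1-\beta_k)v_k$ is $o(u_j)$ as well. The numbers $t_i=\inner{\nu_j,x_{n+i}-q_j}$ therefore satisfy, up to errors $o(u_j)$,
\[
t_{-1}=-\theta,\qquad t_0=0,\qquad t_{i+1}=(2t_i-t_{i-1})-\sigma(2t_i-t_{i-1})_+\quad(0\le i<m).
\]
Without the errors, the solution is
\[
t_i=\theta\cos^{i+1}(\pi/m)\,\frac{\sin(i\pi/m)}{\sin(\pi/m)}\qquad(-1\le i\le m).
\]
Indeed, this sequence solves $t_{i+1}=(1-\sigma)(2t_i-t_{i-1})$ and is nonnegative for $0\le i\le m$. It ends with $t_{m-1}=e\theta$ and $t_m=0$. Since the recursion is Lipschitz, the true $t_i$ differ from these values by $o(u_j)$. The velocity orthogonal to $\nu_j$ changes by $o(u_j)$.

With $k_0=n+m$, we conclude that $v_{k_0}=v_n-(1+e)\theta\nu_j+o(u_j)$. Throughout the impact,
\[
|v_k^\zeta|\le CMu_j,\qquad\norm{v_k^w}\le Cu_j .
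\]
The wall terms are $O(Mu_j)$, so their $\xi$-components are nonnegative and $o(u_j)$, as required. The choice of $\eta_j$, together with~\eqref{eqn: face} at $p=x_{k_0}$, gives
\begin{equation}
\label{eqn: exit}
v_{k_0}^w=u_jd_j+O(u_j/M),\qquad v_{k_0}^\zeta=eMu_j+O(u_j/M),\qquad Z(x_{k_0})=O(u_j/M).
\end{equation}

\step{3}{The flight}
During the flight, the $w$-coordinates evolve under $V$ alone. For large $M$, their state at time $k_0$ satisfies the hypotheses of Lemma~\ref{lem: rotor}. For $j\ge1$, it also satisfies that of part (c). Let $n'=n_{j+1}$ be the time given by part (b). Then $K_j\le n'-k_0\le8K_j$.

The $\xi$-coordinate is determined by $P_k$, so only the $\zeta$-coordinate remains to be chosen. Let $Q$ be the polynomial of degree at most three with
\[
Q(k_0-1)=Z(x_{k_0-1}),\quad Q(k_0)=Z(x_{k_0}),\quad Q(n'-1)=Mu_{j+1},\quad Q(n')=0 .
\]
It has the form
\[
Q(k)=\frac{n'-k}{n'-k_0}\big[Q(k_0)+(k-k_0)\Lambda(k)\big]
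\]
with $\Lambda$ affine. By~\eqref{eqn: clock}, the increments of $Z(x_k)$ and $x_k^\zeta$ differ by $o(u_j)$. So~\eqref{eqn: exit} gives $\Lambda(k_0-1)=eMu_j+O(u_j/M)$, while $\Lambda(n'-1)=(M+o(1))u_{j+1}$. Thus $\Lambda\asymp Mu_j$ between these two times. For large $M$,
\begin{equation}
\label{eqn: arch}
Q(k)\ge cMu_j\min\{k-k_0,\,n'-k\}\qquad(k_0<k<n'),
\end{equation}
and the $i$th differences of $Q$ are $O(Mu_jK_j^{1-i})$ for $i=1,2,3$.

Set $x_k^\zeta=Q(k)+\frac\kappa2(x_k^\xi)^2$ for $k_0<k\le n'$, and $F_k=v_{k+1}^\zeta-\beta_kv_k^\zeta$ for $k_0\le k<n'$. The parabola contributes
\[
\kappa\Big(x_k^\xi P_k+\tfrac12(v_{k+1}^\xi)^2+\tfrac12\beta_k(v_k^\xi)^2\Big)
\]
to $F_k$. By~\eqref{eqn: clock} and $u_j\le21/K_j$, this is $o(u_j/K_j)$, and its differences are $o(u_j/K_j^2)$. Within the flight we therefore have
\begin{equation}
\label{eqn: force}
|v_k^\zeta|\le CMu_j,\qquad|F_k|\le CMu_j/K_j,\qquad|F_{k+1}-F_k|\le CMu_j/K_j^2 .
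\end{equation}
The last two values of $Q$ and Lemma~\ref{lem: rotor}(a),(b) give~\eqref{eqn: ind} for $j+1$, with $\norm{x_{n'}^w}\ge b\rho_{j+1}$. Finally, $q_{j+1}-x_{n'}=G_{n'-1}=o(u_{j+1})$. This closes the induction.

\subsection{The objective function}

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
We show in two steps that~\eqref{eqn: G} is the gradient at $y_k$ of a function of the form~\eqref{eqn: f}. A third step bounds it from below.

\step{1}{The functions $U_\pm$}
We have $y_{k+1}-y_k=v_{k+2}+G_{k+1}-G_k$. For $k<K-1$, this is a positive multiple of $(P_0,F_0,0)$. Afterwards, on the time scale $K_j$, its $\xi$-component is $\asymp M'u_j$ and its $\zeta$-component is $O(Mu_j)$. If $M'/M$ is large, both sequences $y_k^\xi\pm y_k^\zeta$ are therefore strictly increasing. Their total increase is at most $CM'$. As $y_k^w\to0$, the points $y_k$ converge to a point $x^\star$ with $\norm{x_0-x^\star}\le CM'$.

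Within flight $j$, $P_k$ drops by $M'u_j/(8K_j^2)$ at each step. On entering that flight, it drops by at least $2M'u_j/K_j$. At all other times, $P_k$ and $F_k$ do not change. By~\eqref{eqn: force}, for large $M'/M$ both sequences $P_k\pm F_k$ are positive and nonincreasing, and they tend to $0$. Define
\[
U_\pm'(y_k^\xi\pm y_k^\zeta)=-\tfrac12(P_k\pm F_k),
\]
and interpolate linearly. The slopes are nonnegative and $O(1/K)$. Extend $U'_\pm$ as a constant to the left of the first node. To the right of the limit of the nodes, where its value is $0$, extend it with slope $L/8$.

The first two terms of~\eqref{eqn: f} now form a convex function with an $L/4$-Lipschitz gradient, equal to $(-P_k,-F_k,0)$ at $y_k$. The sum of the first three terms has $x^\star$ as its only minimizer.

\step{2}{The set $\mathcal C$}
Let $\mathcal C=\bigcap_{j\ge0}\{p:\inner{N_j,p-q_j}\le0\}$. We claim that $y_k$ lies in the $j$th half-space unless $k$ belongs to impact $j$.

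Let $k$ be in stage $i$, and put $l=\min\{i,j\}$. Suppose first that $|k-n_j|\ge K_l/4$. By~\eqref{eqn: clock} and step (1), $|y_k^\xi-q_j^\xi|\ge cR_l$. Moreover, $Z(y_k)\ge-CMu_i$, $Z(q_j)=o(u_j)$, and both $w$-components are $O(\rho_l)$. Since $\rho_l/(\kappa R_l^2)\le K^{-1/4}$, identity~\eqref{eqn: face} gives
\begin{equation}
\label{eqn: far}
\inner{N_j,y_k-q_j}\le CMu_l+C\rho_l-c\kappa R_l^2\le-\tfrac c2\kappa R_l^2 .
\end{equation}

Suppose next that $|k-n_j|<K_l/4$ and that $k$ is not in impact $j$. Then $k$ lies in flight $i$, and $j\in\{i,i+1\}$. If $k=n_j-1$, then $y_k=q_j$. Otherwise,
\[
D:=\min\{k+1-n_i-m,\ n_{i+1}-k-1\}\ge1\qquad\text{and}\qquad|k-n_j|\le D+m .
\]
As $y_k=x_{k+1}+o(u_i)$, we obtain from~\eqref{eqn: face} and~\eqref{eqn: arch} that, for large $M$,
\[
\inner{N_j,y_k-q_j}\le o(u_i)-cMu_iD+Cu_i(D+m+1)/M<0 .
\]

Finally, let $k<K$. Then $y_k^w=q_0^w=0$, $y_k^\xi\le q_0^\xi$ and $Z(y_k)\ge Z(q_0)$. The claim follows from~\eqref{eqn: face} for $j=0$, and from the argument for~\eqref{eqn: far}, with $l=0$, for $j\ge1$.

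Thus $y_k\in\mathcal C$ outside the impacts, and $x^\star\in\mathcal C$. During impact $i$, the projection of $y_k$ onto the $i$th half-space is within $O(Mu_i)$ of $y_k$. Estimate~\eqref{eqn: far} applies to every $j\ne i$, and $Mu_i=o(\kappa R_l^2)$. So this projection lies in $\mathcal C$, and it is the projection onto $\mathcal C$. Consequently, the gradient of $\frac\sigma2\operatorname{dist}(\cdot,\mathcal C)^2$ at $y_k$ is the wall term, for every $k$.

The function~\eqref{eqn: f} is therefore convex, its gradient has Lipschitz constant at most $L/4+L/2+L/4=L$, and its unique minimizer is $x^\star$. FISTA applied to it generates the prescribed trajectory.

\step{3}{The size of the gradient}
Let $k$ be in stage $j\ge1$. Then $\norm{y_k^w}\ge c\rho_j$: during the impact because $\norm{x_{n_j}^w}\ge b\rho_j$, and during the flight by Lemma~\ref{lem: rotor}(c). By~\eqref{eqn: V}, $\norm{\nabla V(y_k^w)}\ge c\varepsilon_j$. The wall term is a multiple of $N_j$, so
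\[
G_k^w+G_k^\zeta\eta_j=\nabla V(y_k^w)-F_k\eta_j .
\]
Since $F_k=o(\varepsilon_j)$, we get $\norm{G_k}\ge c\varepsilon_j\ge ca_k$. For $k<n_1$, similarly,
\[
G_k^\xi+\kappa q_0^\xi G_k^\zeta=-P_k-\kappa q_0^\xi F_k ,
\]
and hence $\norm{G_k}\ge P_k/4\ge a_k/(4K^2)$. The parameters $M,M',K$ depend only on $r$ and $L$, so the theorem follows.
\end{proof}

Theorems~\ref{thm: upper} and~\ref{thm: lower} together give the results announced in the introduction.

\begin{corollary}
\label{cor: main}
Let $0<s<1/L$ and $d\ge4$.
\begin{itemize}
\item[(i)] Let $r>2$, and let $a_k\ge0$ be nonincreasing. Some composite problem in $\mr^d$ and some $x_0$ satisfy $\min_{i\le k}\norm{G_s(y_i)}\ge a_k$ for all $k$ if and only if $\sum_k\sqrt k\,a_k<\infty$.
\item[(ii)] For $r\ge2$, we have $W_d(N)\asymp N^{-3}$, with constants independent of $d$.
\item[(iii)] For $r\ge2$ and any sequence $\chi_k\to\infty$, there are $f\in\mathcal F_L^1(\mr^4)$ with a unique minimizer and $x_0$ such that $\limsup_k\chi_kk^3\min_{i\le k}\norm{\nabla f(y_i)}^2=\infty$.
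\end{itemize}
\end{corollary}

\begin{proof}
Examples extend to higher dimensions by adding unused variables, which gives (i). For (ii), combine~\eqref{eqn: lsy} with Theorem~\ref{thm: lower} for $a_k=\mathbf 1_{\{k\le N\}}$. For (iii), choose $k_j\uparrow\infty$ with $\chi_{k_j}\ge8^j$, and take $a_k=\sum_j2^{-j}k_j^{-3/2}\mathbf 1_{\{k\le k_j\}}$.
\end{proof}

Finite dimension is essential in (i). In $\ell^2$, the exact condition on a positive sequence is $\sum k^2a_k^2<\infty$. It is necessary because the proof of~\eqref{eqn: lsy} holds in any Hilbert space. For sufficiency, take $s=1$, $f=0$, $x_0=0$ and
\[
g(x)=\sum_{j\ge2}\max\{c_j(b_j-x^j),\,a_j(x^j-b_j)\},\qquad c_j=\frac{(r+2)a_j}{j-1},\qquad b_j=c_j\sum_{i=1}^j\omega_i .
\]
This function is Lipschitz, and its minimizer $(b_j)$ lies in $\ell^2$ because $b_j=O(ja_j)$. The $j$th coordinate moves under the constant force $c_j$ until it reaches $b_j$ at time $j$. Then $y_j^j=b_j+a_j$, so $G_j^j=a_j$. A rescaling covers $k=0,1$.

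\section{Proximal subgradient norm minimization on the line}
\label{sec: line}

On the line, one coordinate cannot carry both a slow and a fast motion, and the exponent depends on $r$.

\begin{theorem}
\label{thm: line}
Let $r\ge2$ and $0<s<1/L$. Then $W_1(N)\asymp N^{-4+6/(r+4)}$. The lower bound is attained with $g=0$, and it also holds for $s=1/L$.
\end{theorem}

Put $\gamma=2\alpha/3$, so that $4-6/(r+4)=4(1+\gamma)/(2+\gamma)$. Both bounds use the following estimate.

\begin{lemma}
\label{lem: decay}
Let $|x_0-x^\star|\le R$ and $K\ge1$. Suppose that $|x_k-x^\star|\le C_0K^2E_k/R$ for $K\le k\le n$. Then $E_k\le CR^2K^{\gamma-2}k^{-\gamma}$ for $K\le k\le n$, where $C$ depends only on $r$ and $C_0$.
\end{lemma}

\begin{proof}
Take $x^\star=0$ and $I_k=x_kv_k$. By~\eqref{eqn: basic}, $|I_k|\le CK^2E_k/k$ in the given range. From~\eqref{eqn: pivotal} we get $\Delta_{k+1}\le G_kx_{k+1}+G_k^2/2$, and from~\eqref{eqn: phase} we get $\beta_kv_kv_{k+1}=\beta_k^2T_k+T_{k+1}-G_k^2/2$. Hence
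\[
I_{k+1}-\beta_kI_k=\beta_kv_kv_{k+1}-G_kx_{k+1}\le T_k+2T_{k+1}-E_{k+1}.
\]
Let $\E(k)=E_k+\frac\gamma k(I_k-2T_k)$. Since $1-\beta_k^2=3\gamma/k+O(k^{-2})$, the last inequality and~\eqref{eqn: energy} give
\[
\Big(1+\frac\gamma k\Big)\E(k+1)\le\E(k)+C\Big(\frac1{k^2}+\frac{K^2}{k^3}\Big)E_k\qquad(K\le k<n).
\]
For a large constant $C_1$ and $k\ge C_1K$, we have $E_k/2\le\E(k)\le2E_k$. Also, $\sum_{k\ge K}(k^{-2}+K^2k^{-3})\le C$. Iterating from $k=\lceil C_1K\rceil$, where~\eqref{eqn: basic} gives $E_k\le CR^2/K^2$, proves the claim from that index on. For smaller $k$, it follows directly from~\eqref{eqn: basic}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm: line}]
Let $x^\star=0$, $R=|x_0|$ and $\varepsilon=\min_{k\le N}|G_k|$. We may assume $\varepsilon>0$, and we know that $\varepsilon\le2R$. By~\eqref{eqn: pivotal} with $u=0$, the numbers $G_k$ and $y_k$ have the same sign for $k\le N$.

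Let $K=\lceil C_1\sqrt{R/\varepsilon}\,\rceil$, with $C_1$ large. Fix $k\in[K,N/2]$ and put $\bar v=\sqrt{2E_k}$. By~\eqref{eqn: energy} and~\eqref{eqn: basic}, for $i\ge k$,
\[
|v_i|\le\bar v,\qquad(1-\beta_i)|v_i|\le\varepsilon/2,\qquad 4\bar v/\varepsilon\le k .
\]
While $y_i$ keeps its sign and $i\le N$, the velocity changes in one direction by at least $\varepsilon/2$ per step. So $y_i$ changes sign within $4\bar v/\varepsilon$ steps. As $\varepsilon\le2\bar v$, we obtain
\[
|x_k|\le(4\bar v/\varepsilon+1)\bar v\le12E_k/\varepsilon\le CK^2E_k/R .
\]
If $K\le N/2$, then~\eqref{eqn: energy} and Lemma~\ref{lem: decay} give
\[
\tfrac{1-L}4N\varepsilon^2\le E_{\lfloor N/2\rfloor}\le CR^2K^{\gamma-2}N^{-\gamma}.
\]
Since $\varepsilon\asymp R/K^2$, this means $K\ge cN^{(1+\gamma)/(2+\gamma)}$. The same inequality is immediate if $K>N/2$. Hence $\varepsilon^2\le CR^2N^{-4(1+\gamma)/(2+\gamma)}$.
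\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm: line}]
Let $\varphi$ be the Huber function, with $\varphi(0)=0$ and $\varphi'(y)=\max\{-1,\min\{1,Ly\}\}$. We find, in two steps, a trajectory that oscillates across $[-1/L,1/L]$ without landing in it.

\step{1}{A rectangle of reachable states}
For a large integer $K$, let
\[
\Omega=[-30K^2,-15K^2]\times[2K,3K].
\]
Given $(x,v)\in\Omega$, run~\eqref{eqn: phase} for $\varphi$ from $(x_K,v_K)=(x,v)$. Write $\tau=\tau_K$, so that $10\le\tau\le K$. By Lemma~\ref{lem: basic}, for $k\ge K$,
\[
z_k^2\le\big(|x|-(\tau-1)v\big)^2+2\tau^2|x|\le x^2-\tau K|x|\le(|x|-K)^2 .
\]
Both $y_K$ and $x_{K+1}$ lie in $[x+K,-x-K]$. By the inclusions of Lemma~\ref{lem: basic}, all later $x_k$ and $y_k$ lie there too.

Let $P=v/\omega_K\in[1,3(r+2)]$. Define $f$ by $f(0)=0$, $f'=-P$ on $(-\infty,x]$, $f'=\varphi'$ on $[x+K,\infty)$, and $f'$ affine in between. For large $K$, $f\in\mathcal F_L^1(\mr)$. Start FISTA at $x_0=x-P\sum_{k=1}^K\omega_k$, so that $|x_0|\le R:=CK^2$. It has $G_k=-P$ for $k<K$, reaches $(x,v)$ at time $K$, and then follows the trajectory for $\varphi$.

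\step{2}{An area estimate}
Let $\Omega_k\subset\Omega$ consist of the states for which $k$ is the first time, from $K$ on, with $|y_k|\le1/L$. For such a state and $K\le i<k$, we have $|G_i|=1$. Thus $E_i\ge1/8$ and $|x_i|\le f(x_i)+1/(2L)\le CE_i$. Lemma~\ref{lem: decay} and $E_k\le E_{k-1}$ give
\[
|v_k|\le CK(K/k)^{\gamma/2},
\]
which also holds for $k=K$. Together with $|x_k+\beta_kv_k|\le1/L$, this confines $(x_k,v_k)$ to a set of area at most $CK(K/k)^{\gamma/2}$.

Where $|y_i|>1/L$, the map $(x_i,v_i)\mapsto(x_{i+1},v_{i+1})$ is piecewise affine with determinant $\beta_i$. It is injective there, because $x_{i+1}=y_i-\operatorname{sgn}y_i$ has the sign of $y_i$. By~\eqref{eqn: product} and $\alpha-\gamma/2=\gamma$,
\[
\sum_{k=K}^N\operatorname{area}(\Omega_k)\le\sum_{k=K}^N\frac{CK(K/k)^{\gamma/2}}{\pi(K,k)}\le CK^{1-\gamma}N^{1+\gamma}.
\]
For $K=\lceil C_1N^{(1+\gamma)/(2+\gamma)}\rceil$ with $C_1$ large, this is less than $\operatorname{area}(\Omega)=15K^3$. Some state therefore has $|G_k|\ge1$ for all $k\le N$, and $W_1(N)\ge R^{-2}\ge cK^{-4}$.
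\end{proof}

\section{Conclusion and discussion}
\label{sec: discussion}

We have shown that the inverse cubic rate of FISTA is not an effect of high dimension, or of choosing a new function for each horizon. One smooth convex function of four variables keeps the squared gradient within a logarithmic factor of $k^{-3}$ at every iteration. For $r>2$ and $d\ge4$, the condition $\sum\sqrt k\,a_k<\infty$ describes exactly which nonincreasing lower bounds occur. In particular, the $O(\epsilon^{-2/3})$ iterations that~\cite{lsy} allots to the stopping test $\norm{G_s(y_k)}<\epsilon$ are needed in the worst case, already in $\mr^4$. For $r=2$, they are needed on the line.

Some cases are not settled here. For $r>2$ and $d\in\{2,3\}$, our results only place $W_d(N)$ between the orders $N^{-4+6/(r+4)}$ and $N^{-3}$. For $r=2$, the condition $\sum\sqrt k\,a_k<\infty$ is sufficient in $\mr^4$ and $\sum k^2a_k^2<\infty$ is necessary, but the exact condition remains open. Finally, our upper bounds, like~\eqref{eqn: lsy}, are proved for $s<1/L$, whereas the lower bounds include $s=1/L$.

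\end{document}
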